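# On the root multiplicities of minimizers of max root functions

Claude

*Autonomous unpublished manuscript*

**Keywords:** Max polynomial root functions; Multiple roots; Affine constraints; Lemniscates; Loewner kernels

**Abstract.** Burke and Eaton described the variational behavior of convexly generated max root functions at polynomials with multiple roots. We ask whether optimization forces such roots to appear. Consider the minimization of a max root function over the complex monic polynomials of degree $n$, subject to $k$ real affine constraints. Assume that the level curve of the generator at the value attained is an analytic Jordan curve and is not a generalized lemniscate, that is, no nonzero rational vector field is tangent to it. We show that every strict local minimizer, some global minimizer and, for generic constraints, every local minimizer has at most $N$ distinct roots, where $N$ depends only on the curve and on $k$. Among analytic level curves, the generalized lemniscates are exactly those for which local minimizers cannot always be approximated by local minimizers of the same value with boundedly many distinct active roots. The proof rests on a rigidity theorem for Loewner kernels on noncircular analytic arcs.

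## 1. Introduction

Write $\mathcal P^n$ for the complex polynomials of degree at most $n$, and $\mathcal M_1^n$ for the monic ones of degree $n$. A convex function $f:\mathbb C\to\mathbb R$ generates the max root function

$$\mathbf f(p)=\max\{f(\lambda)\mid p(\lambda)=0\},$$

and a root attaining this maximum is called *active*. In [1], Burke and Eaton build on [2,3] to compute the subdifferential of $\mathbf f$ and to prove its subdifferential regularity, under hypotheses that cover quadratic generators away from their critical points. These results are carried over to matrices in [4]. When $f$ is smooth, the whole difficulty lies at multiple active roots, since elsewhere $\mathbf f$ is locally a maximum of finitely many smooth functions. It is therefore natural to ask whether the solutions of

$$\text{minimize } \mathbf f(p)\quad\text{subject to } p\in\mathcal M_1^n,\quad \ell(p)=b, \tag{1}$$

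must have multiple roots when $n$ is large compared with $k$. Here $\ell:\mathcal P^n\to\mathbb R^k$ is real linear and $k\ge1$.

The earlier results closest to this question concern disks and half-planes. For the root radius and abscissa under one complex constraint, Blondel, Gürbüzbalaban, Megretski and Overton [5] find an optimal polynomial with a single distinct root. This is closely related to the Grace–Walsh–Szegő coincidence theorem [6]. For the radius under $k$ complex constraints, Eaton, Grundel, Gürbüzbalaban and Overton [7] find a minimizer with at most $k-1$ inactive roots. Debus, Riener and Schabert [8], extending a method of Riener [9], show that if $k$ complex constraints can be satisfied with all roots in a closed half-plane, then at most $3(k+2)$ distinct roots are needed. Their argument uses the fact that the polynomials with simple real roots form an open subset of a real linear space. No such fact is available for a general level curve.

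We treat an arbitrary number of constraints when the level curve $\Gamma$ of $f$ at the value attained is an analytic Jordan curve. The outcome depends on whether some nonzero rational vector field is tangent to $\Gamma$, in which case we call $\Gamma$ a generalized lemniscate. If there is no such field, the number of distinct roots is bounded independently of $n$ at every strict local minimizer, at some global minimizer and, for generic $\ell$, at every local minimizer. If there is one, a fixed number of constraints produces, in every large degree, a local minimizer near which all minimizers of the same value have $n$ simple active roots. The radius is of the second kind. A positive definite quadratic generator with noncircular level curves is of the first.

Section 2 introduces generalized lemniscates and the kernel that governs second-order motion of roots along $\Gamma$. In Section 3 we prove that if the imaginary part of the Loewner kernel of a holomorphic function has finitely many negative squares on a noncircular analytic arc, then the function is rational. Section 4 converts this into a statement about finite matrices. In Section 5 these matrices appear as Hessians of the constraints, and their negative eigenvalues are used to move roots off $\Gamma$. The main theorem and its converse are proved in Section 6. Section 7 treats quadratic generators and shows by example that neither analyticity nor the use of complex coefficients can be dropped.

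An *analytic arc* is the image of an open interval under an injective real-analytic map $z$ with $z'\ne0$. *Analytic Jordan curves* are defined in the same way with $z$ periodic. An arc is *circular* if it lies on a circle or a line. A parametrization is *standard* if it extends to an injective holomorphic function on $|s|<2$. This can be arranged near any point by an increasing affine change of parameter. We write $\mathbb D$ for the open unit disk, $\widehat{\mathbb C}$ for the Riemann sphere, and $\tilde g(s)=\overline{g(\bar s)}$. A real symmetric kernel $L$ has *at most $\kappa$ negative squares* if every matrix $[L(s_i,s_j)]$ has at most $\kappa$ negative eigenvalues. Basic facts about complex analytic sets are taken from [10].

## 2. Generalized lemniscates

An analytic Jordan curve is a *generalized lemniscate* if there is a rational function $R\not\equiv0$ such that

$$R(z(s))\,z'(s)\in\mathbb R \tag{2}$$

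whenever the left-hand side is finite. Equivalently, the vector field $1/R$ is tangent to the curve. By analyticity, it suffices that (2) hold on a subarc. Examples are circles and the regular closed level curves of $\sum_j m_j\log|\lambda-a_j|$ with $m_j\in\mathbb R$. The notion is invariant under Möbius transformations.

To a parametrized curve we attach its double layer kernel

$$G(s,t)=\operatorname{Im}\frac{z'(s)}{z(s)-z(t)},\qquad G(s,s)=\frac12\operatorname{Im}\frac{z''(s)}{z'(s)}. \tag{3}$$

For a standard parametrization, $G$ extends holomorphically to $|s|,|t|<2$ by

$$2\mathrm i\,G(s,t)=\frac{z'(s)}{z(s)-z(t)}-\frac{\tilde z'(s)}{\tilde z(s)-\tilde z(t)}. \tag{4}$$

The following lemma is a local form of Shapiro's observation that the circle is the only closed curve whose double layer operator has finite rank [11].

**Lemma 2.1.** *On a noncircular analytic arc $\gamma$, the functions $G(s,\cdot)$ span an infinite dimensional space.*

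**Proof.** Suppose not. Then every subarc contains distinct points $z(s_j)$ for which $\sum_j\xi_jG(s_j,\cdot)=0$, with real $\xi_j$ not all zero. The function

$$R(\zeta)=\sum_j\frac{\xi_jz'(s_j)}{z(s_j)-\zeta}$$

is nonconstant, is real on $\gamma$, and has all its poles in that subarc.

Let $\mathbb F$ be the field of rational functions whose complex conjugates agree on $\gamma$ with rational functions. It contains $\mathbb C$ and each such $R$, so $\mathbb F=\mathbb C(u)$ for a nonconstant rational $u$, by Lüroth's theorem. Choose the subarc so that $u$ is finite and injective on it, with $u'\ne0$. The poles of the corresponding $R$ form a union of fibers of $u$. Hence some fiber is a single simple point, and $\deg u=1$.

It follows that $\bar\zeta=S(\zeta)$ on $\gamma$ for some rational $S$. Then $\tilde S\circ S$ is the identity, so $S$ is a Möbius transformation and $\gamma$ is circular, a contradiction. $\square$

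## 3. Loewner kernels on an arc

On a real interval, the kernel $(g(s)-g(t))/(s-t)$ is positive semidefinite for every operator monotone function $g$ [12]. Taking $V=\mathrm ig$ shows that the next theorem fails for circular arcs. Its proof uses an indefinite version of the lurking isometry argument of interpolation theory [13].

**Theorem 3.1.** *Let $\gamma$ be a noncircular analytic arc and let $V$ be holomorphic on a connected neighborhood of $\gamma$. If the kernel*

$$\operatorname{Im}\frac{V(\zeta)-V(\zeta')}{\zeta-\zeta'},\qquad \zeta,\zeta'\in\gamma,$$

*extended continuously to the diagonal, has at most $\kappa<\infty$ negative squares, then $V$ is rational.*

**Proof.** Assume that $V$ is not rational. We show that Schwarz reflection in $\gamma$ extends to the whole sphere, which forces $\gamma$ to be circular. Pass to a subarc with a standard parametrization for which $v=V\circ z$ is holomorphic on $|s|<2$.

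*Step 1: factorization.* The kernel extends holomorphically to $|s|,|t|<2$ as

$$L(s,t)=\frac1{2\mathrm i}\left[\frac{v(s)-v(t)}{z(s)-z(t)}-\frac{\tilde v(s)-\tilde v(t)}{\tilde z(s)-\tilde z(t)}\right].$$

For $s,t\in\mathbb D$, write $L(s,t)=e(s)^TQe(t)+\eta(s)+\eta(t)$, where $e(s)=(s,s^2,\dots)$ and $\eta(s)=L(s,0)-L(0,0)/2$. The matrix $Q$ is real, symmetric and Hilbert–Schmidt. The combinations $\sum\xi_je(s_j)$ with real $s_j,\xi_j$ and $\sum\xi_j=0$ are dense among the real square summable sequences. Hence $Q$ has at most $\kappa$ negative eigenvalues.

Let $\mathcal H$ be the orthogonal complement of $\ker Q$ in the complex square summable sequences, and let $\mathcal H=\mathcal H_+\oplus\mathcal H_-$ be its splitting by the sign of $Q$. Put $\chi\cdot\chi'=\chi^T(\operatorname{sgn}Q)\chi'$ and $\chi(s)=|Q|^{1/2}e(s)$. Then

$$L(s,t)=\chi(s)\cdot\chi(t)+\eta(s)+\eta(t),\qquad \chi(0)=0, \tag{5}$$

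and only $\chi=0$ satisfies $\chi\cdot\chi(t)\equiv0$.

Call a family in $\mathcal H$ *neutral* if $\chi\cdot\overline{\chi'}=0$ for any two of its members, equal or not. The span of a neutral family meets $\mathcal H_+$ trivially, so it has dimension at most $\kappa$.

*Step 2: an isotropic subspace.* Equip $\mathbb C^4$ with the bilinear form and the conjugation

$$[y,y']=y_1y_4'+y_4y_1'-y_2y_3'-y_3y_2',\qquad y^*=(\bar y_1,\bar y_3,\bar y_2,\bar y_4).$$

For $x=(z,w)\in\mathbb C^2$, put $P(x)=(1,z,w,zw)$ and $x^*=(\bar w,\bar z)$. Then

$$[P(x),P(x')]=(z-z')(w-w'),\qquad P(x)^*=P(x^*).$$

Let $X=\{x\in\widehat{\mathbb C}^2\mid x\ne x^*\}$, a connected complex surface. Near a point of $X$ with an infinite coordinate, we divide $P$ by that coordinate. With this convention $[P,P^*]\ne0$ throughout $X$. The point $x(s)=(z(s),\tilde z(s))$ satisfies $x(s)^*=x(\bar s)$, and it lies in $X$ exactly when $s$ is not real.

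At a finite point $x$, the vectors $W$ with $[W,P]=0$ are those of the form

$$W=\frac1{2\mathrm i}\,(v\,\partial_zP-\tilde v\,\partial_wP)-\eta P, \tag{6}$$

where $v,\tilde v,\eta$ are arbitrary scalars. Put $P(s)=P(x(s))$, and define $W(s)$ by (6) with the values $v(s),\tilde v(s),\eta(s)$.

On the Hilbert space $\mathcal E=(\mathcal H\otimes\mathbb C^4)\oplus\mathbb C^4\oplus\mathbb C^4$, consider the bounded bilinear form determined by

$$\mathcal B\big((\chi\otimes y,W,Y),(\chi'\otimes y',W',Y')\big)=(\chi\cdot\chi')[y,y']-[W,Y']-[Y,W'],$$

and the conjugation $(\chi\otimes y,W,Y)^*=(\bar\chi\otimes y^*,W^*,Y^*)$. For two vectors $(\chi\otimes P,W,P)$ and $(\chi'\otimes P',W',P')$ with $W,W'$ as in (6), the equation $\mathcal B=0$ reads

$$2\mathrm i(z-z')(w-w')(\chi\cdot\chi'+\eta+\eta')=(v-v')(w-w')-(\tilde v-\tilde v')(z-z'). \tag{7}$$

Let $\mathcal N$ be the closed complex span of the vectors $u(s)=(\chi(s)\otimes P(s),W(s),P(s))$, $-1<s<1$. These vectors are fixed by the conjugation, so $\mathcal N^*=\mathcal N$. By (5) and (7), $\mathcal B$ vanishes on $\mathcal N\times\mathcal N$. By the identity theorem, $u(s)\in\mathcal N$ for all $s\in\mathbb D$.

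Call a point $x$ *attached* if $(\chi\otimes P(x),W,P(x))\in\mathcal N$ for some $\chi$ and $W$. Pairing this vector with itself gives $[W,P]=0$. Thus every finite attached point carries data $\chi,v,\tilde v,\eta$, and any two such points satisfy (7). If $x$ is attached with vector $\chi$, then $x^*$ is attached with vector $\bar\chi$.

*Step 3: continuation.* Let $\mathcal C$ be the set of $x\in X$ for which

$$(\chi\otimes P(x),W,\tau P(x))\in\mathcal N \tag{8}$$

has a nonzero solution $(\chi,W,\tau)$. Let $Z\subset\mathcal C$ be the set where there is a nonzero solution with $\tau=0$. Both sets are invariant under $x\mapsto x^*$, and every point of $\mathcal C\setminus Z$ is attached. We claim that $\mathcal C$ and $Z$ are closed analytic subsets of $X$.

Let $\pi:\mathcal E\to\mathcal E/\mathcal N$ be the quotient map, and define $T(x)\chi=\pi(\chi\otimes P(x),0,0)$ for $\chi\in\mathcal H_+$. This operator is bounded below. Otherwise there are unit vectors $\chi_\nu$ such that the distance from $u_\nu=(\chi_\nu\otimes P,0,0)$ to $\mathcal N$ tends to zero. Then $\mathcal B(u_\nu,u_\nu^*)\to0$, although this number equals $[P,P^*]\ne0$.

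Consequently, near any $x_0\in X$, the operator $T(x)$ has the holomorphic left inverse $T^-(x)=(T(x_0)^\dagger T(x))^{-1}T(x_0)^\dagger$, where $\dagger$ denotes the adjoint. The kernel of $I-T(x)T^-(x)$ is the range of $T(x)$. Apply $(I-TT^-)\pi$ to the finitely many vectors

$$(\chi_i\otimes P(x),0,0),\qquad (0,W_j,0),\qquad (0,0,P(x)),$$

where $\{\chi_i\}$ and $\{W_j\}$ are bases of $\mathcal H_-$ and $\mathbb C^4$. The resulting holomorphic vectors are linearly dependent exactly on $\mathcal C$. With the last one omitted, they are dependent exactly on $Z$. Dependence means the vanishing of a family of holomorphic determinants, and the claim follows.

Let $\mathbb D_+=\{s\in\mathbb D\mid\operatorname{Im}s>0\}$, so that $x(\mathbb D_+)\subset\mathcal C$. We next show that

$$x(\mathbb D_+)\not\subset Z. \tag{9}$$

Suppose that for every $s\in\mathbb D_+$ there is a nonzero vector $(\chi_s\otimes P(s),W_s,0)\in\mathcal N$. Pairing it with $u(t)$ gives

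$$(\chi_s\cdot\chi(t))[P(s),P(t)]=[W_s,P(t)],\qquad t\in\mathbb D.$$

Setting $t=s$ shows that $W_s=a_1\partial_zP+a_2\partial_wP+a_3P$ at $x(s)$ for some scalars $a_i$. Hence

$$\chi_s\cdot\chi(t)=\frac{a_1}{z(s)-z(t)}+\frac{a_2}{\tilde z(s)-\tilde z(t)}+a_3 .$$

The left-hand side has no pole at $t=s$ and vanishes at $t=0$. By (4), it therefore equals $a\,(G(s,t)-G(s,0))$ for some scalar $a$. Here $a\ne0$, since otherwise $W_s=0$ and $\chi_s=0$.

For $s,s'\in\mathbb D_+$ we have $[P(s),P(s')^*]=[P(s),P(\overline{s'})]\ne0$. Pairing the vector for $s$ with the conjugate of the vector for $s'$ thus shows that the family $\{\chi_s\}$ is neutral. So the functions $G(s,\cdot)$, $s\in\mathbb D_+$, span a finite dimensional space. By analytic continuation this space contains $G(s,\cdot)$ for all $s\in\mathbb D$, contrary to Lemma 2.1. This proves (9).

*Step 4: injectivity of the coordinates.* We claim that there do not exist $\kappa+1$ pairs of finite attached points

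$$(a_{l1},c_l),\ (a_{l2},c_l),\qquad l=0,\dots,\kappa, \tag{10}$$

such that all the $a_{li}$ are distinct and none of them equals any $\bar c_m$.

Suppose they exist, and put $\delta_l=\chi_{l1}-\chi_{l2}$. By (7), two distinct finite attached points with the same second coordinate have the same $\tilde v$, and two with the same first coordinate have the same $v$. Now apply (7) to $(a_{li},c_l)$ and $(\bar c_m,\bar a_{mj})$, and divide by $(z-z')(w-w')\neq0$. This exhibits $\chi_{li}\cdot\bar\chi_{mj}$ as a term independent of $j$ plus a term independent of $i$. Hence $\delta_l\cdot\bar\delta_m=0$ for all $l,m$. The family $\{\delta_l\}$ is neutral, so there is a nontrivial relation $\sum_l\xi_l\delta_l=0$.

On the other hand, with $\zeta=z(t)$, equation (7) gives, for all but finitely many $t$,

$$2\mathrm i\,\delta_l\cdot\chi(t)=\frac{V(\zeta)-v_{l1}}{\zeta-a_{l1}}-\frac{V(\zeta)-v_{l2}}{\zeta-a_{l2}}-2\mathrm i(\eta_{l1}-\eta_{l2}).$$

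Therefore $V(\zeta)\sum_l\xi_l\big((\zeta-a_{l1})^{-1}-(\zeta-a_{l2})^{-1}\big)$ is rational. The second factor is not identically zero, because the $a_{li}$ are distinct. So $V$ is rational, a contradiction, and the claim holds.

It follows that $\mathcal C\ne X$. Otherwise $X\setminus Z$ would be a nonempty open set of attached points, and such a set contains a configuration (10). Thus $x(\mathbb D_+)$ lies in a one dimensional irreducible component of $\mathcal C$. Let $\mathcal C_0$ be the union of this component and its image under $x\mapsto x^*$. It is closed in $X$, and $\mathcal C_0\cap Z$ is countable by (9). Neither coordinate is constant on a component of $\mathcal C_0$, so both coordinates are open maps $\mathcal C_0\to\widehat{\mathbb C}$ with countable fibers.

Suppose that $(a_1,c)$ and $(a_2,c)$ are distinct points of $\mathcal C_0$. Then $a_1,a_2,\bar c$ are distinct. By openness, every value near $c$ is a second coordinate near each of the two points. Avoiding countably many values at each stage, we can successively choose pairs as in (10), which is impossible. Hence the second coordinate is injective on $\mathcal C_0$. By symmetry, so is the first.

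*Step 5: the reflection.* The set $\mathcal C_0$ is now the graph of a continuous map $S:\Omega\to\widehat{\mathbb C}$ on an open set $\Omega\subset\widehat{\mathbb C}$. This map is meromorphic off a discrete set, and hence on all of $\Omega$. Since $\mathcal C_0^*=\mathcal C_0\subset X$, the map $\sigma(\zeta)=\overline{S(\zeta)}$ is an antiholomorphic involution of $\Omega$ without fixed points.

Extend $\sigma$ by the identity on $E=\widehat{\mathbb C}\setminus\Omega$. If $\zeta_\nu\in\Omega$ and $\zeta_\nu\to\zeta\in E$, then no cluster point of $(\zeta_\nu,S(\zeta_\nu))$ lies in $X$, because $\mathcal C_0$ is closed in $X$. Hence $\sigma(\zeta_\nu)\to\zeta$. Thus $\sigma$ is a continuous, orientation reversing involution of the sphere with fixed set $E$. Since $\sigma(z(s))=z(\bar s)$ on $\mathbb D_+$, the set $E$ contains $z((-1,1))$.

By the theorem of Brouwer, Kerékjártó and Eilenberg [14], every periodic homeomorphism of the sphere is topologically conjugate to an orthogonal transformation. For $\sigma$ this transformation must be a reflection. So $E$ is a Jordan curve whose two sides are exchanged by $\sigma$.

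Let $g$ map the upper half-plane conformally onto one side. By Carathéodory's theorem it extends to a homeomorphism of the closures. Setting $g(\zeta)=\sigma(g(\bar\zeta))$ in the lower half-plane gives a homeomorphism of the sphere that is meromorphic off the real line. By Morera's theorem it is a Möbius transformation. Hence $E$ is a circle or a line, contrary to the hypothesis on $\gamma$. $\square$

## 4. Growth of the negative index

We now pass from kernels to finite matrices. The weights and the spacing of the nodes are arbitrary, so the weights need not have a limit in any direct sense. We take limits of resolvents of monotone operators instead, using Minty's parametrization [15].

**Theorem 4.1.** *Let $\Gamma$ be an analytic Jordan curve that is not a generalized lemniscate. For every integer $\kappa\ge0$ there is $M=M(\Gamma,\kappa)$ with the following property. If $z(s_1),\dots,z(s_m)$ are $m\ge M$ distinct points of $\Gamma$ and $\alpha_1,\dots,\alpha_m$ are nonzero real numbers, then*

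$$\big[\alpha_iG(s_i,s_j)+\alpha_jG(s_j,s_i)\big]_{i,j=1}^m \tag{11}$$

*has more than $\kappa$ negative eigenvalues.*

**Proof.** Suppose there is a sequence of matrices (11), indexed by $\nu$, with $m\to\infty$ and at most $\kappa$ negative eigenvalues. This property passes to principal submatrices. By covering $\Gamma$ with finitely many arcs, we may assume that $z$ is standard and that all nodes lie in $[-1/2,1/2]$.

Let $U|\mathbf G|$ be the polar decomposition of the Taylor coefficient matrix $\mathbf G$ of $G$, acting on real square summable sequences. Put $\mathcal H=(\ker\mathbf G)^\perp$ and

$$A(s)=|\mathbf G|^{1/2}U^T(1,s,s^2,\dots),\qquad B(t)=|\mathbf G|^{1/2}(1,t,t^2,\dots).$$

Then $G(s,t)=\langle A(s),B(t)\rangle$. For $0\ne e\in\mathcal H$, the functions $\langle A(\cdot),e\rangle$ and $\langle B(\cdot),e\rangle$ extend holomorphically to $\mathbb D$ and are not identically zero. No subarc of $\Gamma$ is circular, so $\dim\mathcal H=\infty$ by Lemma 2.1.

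As $e$ ranges over the unit sphere of a fixed $d$ dimensional subspace of $\mathcal H$, the number of zeros of $\langle A(\cdot),e\rangle$ in $[-1/2,1/2]$ stays bounded, by compactness and Hurwitz's theorem. So, for large $m$, the vectors $A(s_j)$ span at least $d$ dimensions. The same applies to $B$. After discarding nodes twice, we may assume that each of the families $\{A(s_j)\}$ and $\{B(s_j)\}$ is linearly independent, with $m$ still tending to infinity.

Fix $\nu$, and choose a subspace $\Xi\subset\mathbb R^m$ of codimension at most $\kappa$ on which (11) is positive semidefinite. The rule

$$\sum_j\xi_jB(s_j)\mapsto\sum_j\xi_j\alpha_jA(s_j),\qquad\xi\in\Xi,$$

defines an injective monotone linear map from a finite dimensional subspace $D\subset\mathcal H$ into $\mathcal H$. Let $T_1$ and $T_2$ be its components in $D$ and $D^\perp$, and extend it to $D\oplus D^\perp$ by

$$T=\begin{pmatrix}T_1&-T_2^T\\ T_2&I\end{pmatrix}.$$

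Since $\langle T(y,y'),(y,y')\rangle=\langle T_1y,y\rangle+\|y'\|^2$, the operator $T$ is monotone and injective. It differs from $I$ by an operator of finite rank, so it is invertible. The resolvents $J=(I+\theta T)^{-1}$, $0<\theta<\infty$, therefore form a norm continuous path from $I$ to $0$. Each satisfies

$$\langle Jy,y-Jy\rangle\ge0\ \text{ for all } y,\qquad\text{equivalently}\qquad\|2J-I\|\le1. \tag{12}$$

We choose $\theta$ so that the limit does not degenerate. Fix an injective compact self-adjoint operator $C$ on $\mathcal H$, and let $\varrho(S)$ be the $(\kappa+1)$st singular value of $CSC$. Then $\varrho(S)=0$ exactly when $\operatorname{rank}S\le\kappa$. Moreover, $\varrho$ is continuous along bounded sequences converging in the weak operator topology, since $CSC$ then converges in norm.

By the intermediate value theorem there is $\theta_\nu$ whose resolvent $J_\nu$ satisfies $\varrho(J_\nu)=\varrho(I-J_\nu)$. Pass to a subsequence with weak operator limit $J$. Then $J$ satisfies (12), and $\varrho(J)=\varrho(I-J)$. These numbers cannot both vanish, because $\mathcal H$ is infinite dimensional. Hence

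$$\operatorname{rank}J>\kappa\qquad\text{and}\qquad\operatorname{rank}(I-J)>\kappa. \tag{13}$$

The vectors $r_j=\theta_\nu\alpha_jJ_\nu A(s_j)-(I-J_\nu)B(s_j)$ satisfy $\sum_j\xi_jr_j=0$ for all $\xi\in\Xi$. So they lie in the span of $\kappa$ orthonormal vectors $y_1^\nu,\dots,y_\kappa^\nu$. We may assume that these converge weakly. Let $Y$ be the span of their limits.

For $e\perp Y$, the vectors $e^\nu=e-\sum_i\langle e,y_i^\nu\rangle y_i^\nu$ converge to $e$ in norm. By Vitali's theorem, the functions $a_e^\nu=\langle J_\nu A(\cdot),e^\nu\rangle$ and $b_e^\nu=\langle(I-J_\nu)B(\cdot),e^\nu\rangle$ converge locally uniformly on $\mathbb D$ to

$$a_e=\langle JA(\cdot),e\rangle\qquad\text{and}\qquad b_e=\langle(I-J)B(\cdot),e\rangle .$$

At every node, $\theta_\nu\alpha_ja_e^\nu(s_j)=b_e^\nu(s_j)$. Thus, for $e,e'\perp Y$, the function $a_e^\nu b_{e'}^\nu-a_{e'}^\nu b_e^\nu$ has at least $m$ zeros in $[-1/2,1/2]$. Hurwitz's theorem gives $a_eb_{e'}\equiv a_{e'}b_e$.

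By (13), some $a_e$ and some $b_{e'}$ are not identically zero. Put $\alpha=b_e/a_e$ on a real interval where $a_e\ne0$. Then $\alpha\not\equiv0$, and on this interval

$$\alpha(s)JA(s)-(I-J)B(s)\in Y.$$

Given finitely many points $t_j$ of the interval, put $y=\sum\xi_j\alpha(t_j)A(t_j)$ and $y'=\sum\xi_jB(t_j)$. For $\xi$ in a subspace of codimension at most $\kappa$ we have $J(y+y')=y'$, and then $\langle y,y'\rangle\ge0$ by (12). So the kernel $\alpha(s)G(s,t)+\alpha(t)G(t,s)$ has at most $\kappa$ negative squares.

This is the kernel of Theorem 3.1 for the function defined near a subarc by $V(z(s))=\alpha(s)z'(s)$. Hence $V$ is rational, and $R=1/V$ satisfies (2). This contradicts the hypothesis on $\Gamma$. $\square$

## 5. Affine slices

In this section $\Gamma$ is an analytic Jordan curve, oriented counterclockwise, that is not a generalized lemniscate. Let $K$ be the compact region it bounds, which need not be convex. We study the slice

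$$\Sigma=\{p\in\mathcal M_1^n\mid \ell(p)=b\text{ and all roots of }p\text{ lie in }K\}. \tag{14}$$

The next lemma requires no constraint qualification. Its use of the index of a Hessian, and its penalty argument, follow the theory of abnormal extrema [16,17].

**Lemma 5.1.** *Let $M$ have the property in Theorem 4.1 with $\kappa=k$. If $p\in\Sigma$ has at least $kM$ distinct roots on $\Gamma$, then every neighborhood of $p$ contains an element of $\Sigma$ with fewer roots on $\Gamma$, counted with multiplicity.*

**Proof.** Let $\lambda_j=z(s_j)$, $j\in\mathcal I$, be the distinct roots of $p$ on $\Gamma$. For $\mu\in\mathbb R^k$, let $\ell_\mu$ be the complex linear functional with $\operatorname{Im}\ell_\mu=\langle\mu,\ell\rangle$, and set

$$c_j(\mu)=-\ell_\mu\big(p/(\lambda-\lambda_j)\big),\qquad \mathcal U=\{\mu\mid c_j(\mu)=0\text{ for all }j\in\mathcal I\}.$$

If some $\mu\notin\mathcal U$ has $c_j(\mu)\ne0$ for fewer than $M$ indices $j\in\mathcal I$, delete those indices from $\mathcal I$, and repeat. Each deletion increases $\dim\mathcal U$, so there are at most $k$ deletions. At the end, $\mathcal I$ is nonempty and

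$$\text{every }\mu\notin\mathcal U\text{ has }c_j(\mu)\ne0\text{ for at least }M\text{ indices }j\in\mathcal I. \tag{15}$$

For $x\in\mathbb R^{\mathcal I}$ and small $\varepsilon\ge0$, define

$$p_{\varepsilon,x}(\lambda)=p(\lambda)\prod_{j\in\mathcal I}\frac{\lambda-z(s_j+x_j+\mathrm i\varepsilon)}{\lambda-\lambda_j},\qquad F_\varepsilon(x)=\ell(p_{\varepsilon,x})-b.$$

For $\varepsilon>0$ the new roots lie in the interior of $K$. It therefore suffices to show that, for each $r>0$ and all sufficiently small $\varepsilon>0$, the map $F_\varepsilon$ has a zero in the ball $\|x\|\le r$. By Lagrange interpolation, $p_{\varepsilon,x}-p$ is a complex linear combination of the polynomials $p/(\lambda-\lambda_j)$, $j\in\mathcal I$. Hence $F_\varepsilon$ takes its values in $\mathcal U^\perp$.

Suppose that there is no zero in the ball along a sequence $\varepsilon\downarrow0$. Let $x_\varepsilon$ minimize $\|F_\varepsilon(x)\|+\|x\|^4$ on the ball. Then $\|x_\varepsilon\|^4\le\|F_\varepsilon(0)\|\to0$, so $x_\varepsilon$ is eventually interior. Put $\mu_\varepsilon=F_\varepsilon(x_\varepsilon)/\|F_\varepsilon(x_\varepsilon)\|$. At $x_\varepsilon$, the function $\langle\mu_\varepsilon,F_\varepsilon(x)\rangle+\|x\|^4$ has zero gradient, and its Hessian is positive semidefinite on $\ker F_\varepsilon'(x_\varepsilon)$. Passing to a limit, we obtain a unit vector $\mu\in\mathcal U^\perp$ such that $h=\langle\mu,F_0\rangle$ has $\nabla h(0)=0$ and $\nabla^2h(0)$ has at most $k$ negative eigenvalues.

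Write $c_j=c_j(\mu)$. Differentiation and partial fractions give, at $x=0$ and for $i\ne j$,

$$h_j=\operatorname{Im}\big(c_jz'(s_j)\big),\qquad h_{jj}=\operatorname{Im}\big(c_jz''(s_j)\big),\qquad h_{ij}=\operatorname{Im}\left(z'(s_i)z'(s_j)\frac{c_j-c_i}{\lambda_i-\lambda_j}\right).$$

Whenever $c_j\ne0$, the number $\alpha_j=1/(c_jz'(s_j))$ is therefore real and nonzero. For such indices, including the case $i=j$, formula (3) gives

$$\alpha_i\alpha_jh_{ij}=\alpha_iG(s_i,s_j)+\alpha_jG(s_j,s_i).$$

By (15) there are at least $M$ such indices. Theorem 4.1 then gives $\nabla^2h(0)$ more than $k$ negative eigenvalues, a contradiction. $\square$

For the rest of the paper, set

$$M=M(\Gamma,k+1)\qquad\text{and}\qquad N=N(\Gamma,k)=2(k+1)(M+1). \tag{16}$$

The passage to extreme points in the next proof is in the spirit of [8,9].

**Theorem 5.2.** *Every isolated point of $\Sigma$ has at most $N$ distinct roots. Every point of $\Sigma$ is a convex combination of points of $\Sigma$ that have at most $N$ distinct roots.*

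**Proof.** Let $p$ be isolated in a slice defined by at most $k+1$ constraints. By Lemma 5.1, it has fewer than $(k+1)M$ distinct roots on $\Gamma$. Write $p=qr$, where the monic factor $r$ collects the roots interior to $K$, and let $d=\deg r$. If $2d>k+1$, some nonzero $g\in\mathcal P^{d-1}$ satisfies the homogeneous constraints on $qg$. Then $q(r+tg)$ lies in the slice for all small real $t$, which is impossible. Hence $2d\le k+1$, and $p$ has at most $N$ distinct roots.

The set $\Sigma$ is compact. An exposed point of its convex hull belongs to $\Sigma$ and is the only point of a slice with one additional constraint, so it has at most $N$ distinct roots. This property is closed in $\mathcal M_1^n$. The extreme points of a compact convex set are limits of exposed points, and the set is their convex hull [18, Theorem 18.6 and Corollary 18.5.1]. This gives the second assertion. $\square$

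Symmetric multiaffine polynomials in the roots are affine functions of the coefficients. We therefore obtain a coincidence theorem for systems.

**Corollary 5.3.** *Let $K$ be as above, and let $\Phi_1,\dots,\Phi_k$ be symmetric multiaffine polynomials on $\mathbb C^n$. Every value of $(\Phi_1,\dots,\Phi_k)$ on $K^n$ is attained at a point of $K^n$ with at most $N(\Gamma,2k)$ distinct coordinates.*

## 6. Root multiplicities at minimizers

We return to problem (1) under the following assumption.

**(H)** The function $f:\mathbb C\to\mathbb R$ is convex, $\beta>\inf f$, and $K=\{f\le\beta\}$ is a compact region bounded by an analytic Jordan curve $\Gamma$.

By convexity, $f=\beta$ on $\Gamma$ and $f<\beta$ in the interior of $K$. Assumption (H) holds for every $\beta>\inf f$ when $f$ is convex and real analytic with bounded sublevel sets.

**Theorem 6.1.** *Assume (H), and suppose that $\Gamma$ is not a generalized lemniscate. Let $k\ge1$ and let $N=N(\Gamma,k)$ be given by (16). Then the following hold for problem (1), for all $n$, $\ell$ and $b$.*

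(i) *Every local minimizer with value $\beta$ is a limit of local minimizers with value $\beta$ that have at most $N$ distinct active roots.*

(ii) *Every strict local minimizer with value $\beta$ has at most $N$ distinct roots.*

(iii) *If $\beta$ is the optimal value, then some global minimizer has at most $N$ distinct roots, and every global minimizer is a convex combination of such minimizers.*

(iv) *There is a closed set of linear maps of measure zero, depending only on $n$, $k$ and $N$, such that for $\ell$ outside this set every local minimizer with value $\beta$ has at most $N$ distinct roots.*

**Proof.** Let $\Sigma$ be as in (14). If $p$ is a local minimizer with value $\beta$, then so is every element of $\Sigma$ in a sufficiently small open neighborhood $\mathcal O$ of $p$. Choose an element of $\Sigma\cap\mathcal O$ with the fewest roots on $\Gamma$, counted with multiplicity. By Lemma 5.1 it has fewer than $kM$ distinct active roots. This proves (i).

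A strict local minimizer with value $\beta$ is isolated in $\Sigma$. If $\beta$ is the optimal value, then $\Sigma$ is the set of global minimizers, and it is nonempty because the sublevel sets of $\mathbf f$ are compact. Thus (ii) and (iii) follow from Theorem 5.2.

For (iv), call $\ell$ *degenerate* if there are an integer $d$ with $kM+k\le d\le n$, a polynomial $q\in\mathcal M_1^{n-d}$ with at most $kM$ distinct roots, and a unit vector $\mu\in\mathbb R^k$ such that $\langle\mu,\ell\rangle$ vanishes on $q\mathcal P^{d-1}$. For fixed $(d,q,\mu)$, this imposes $2d$ independent real linear conditions on $\ell$. The pairs $(q,\mu)$ form a semialgebraic set of dimension at most $2kM+k-1<2d$. Hence the degenerate maps form a semialgebraic set of positive codimension, and its closure has measure zero.

Let $\ell$ be nondegenerate, and let $p$ be a local minimizer with value $\beta$ and at most $kM$ distinct active roots. Write $p=qr$, where $q$ collects the active roots, and let $d=\deg r$. If $d\ge kM+k$, then $g\mapsto\ell(qg)$ maps $\mathcal P^{d-1}$ onto $\mathbb R^k$. Choose monic $q_\nu\to q$ with all roots interior to $K$. By surjectivity, there are $g_\nu\to0$ in $\mathcal P^{d-1}$ with $\ell(q_\nu(r+g_\nu))=b$ for large $\nu$. These feasible polynomials tend to $p$ and eventually have $\mathbf f<\beta$, a contradiction.

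So $p$ has at most $2kM+k\le N$ distinct roots. By the first paragraph, every local minimizer with value $\beta$ is a limit of such polynomials, and (iv) follows. $\square$

**Remark 1.** The proofs also bound by $N$ the number of inactive roots, counted with multiplicity, of the polynomials obtained in (ii)–(iv). When $n>N^2$, each of them therefore has an *active* root of multiplicity at least $n/N$.

Property (i) characterizes the curves to which the theorem applies. The obstruction is Abel's addition theorem for the differential $R\,d\lambda$.

**Theorem 6.2.** *Assume (H), and suppose that $\Gamma$ is a generalized lemniscate. Then there is $k$ such that, for every sufficiently large $n$, some problem (1) has a local minimizer $p$ with value $\beta$ near which every feasible polynomial with value $\beta$ has $n$ simple active roots.*

*Consequently, under (H), a bound as in Theorem 6.1(i) exists for every $k$ if and only if $\Gamma$ is not a generalized lemniscate.*

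**Proof.** Let $R=R_1/R_2$ satisfy (2), where $R_1$ and $R_2$ are polynomials. Choose $\lambda_0\in\Gamma$ with $R_1(\lambda_0)R_2(\lambda_0)\ne0$. Let $H$ be the primitive of $R$ on a small disk $\Delta$ about $\lambda_0$, with $H(\lambda_0)=0$. After shrinking $\Delta$ and possibly changing the sign of $R$, we have, within $\Delta$,

$$K=\{\operatorname{Im}H\le0\}\qquad\text{and}\qquad\Gamma=\{\operatorname{Im}H=0\}.$$

Put $d=\max\{\deg R_1+1,\deg R_2\}$. For $n>d$, choose $p\in\mathcal M_1^n$ with $n$ distinct roots on $\Gamma\cap\Delta$. Take as feasible set $p+R_2\mathcal P^{n-d-1}$, which has real codimension $k=2d$ in $\mathcal M_1^n$.

For small $g\in\mathcal P^{n-d-1}$ and $0\le t\le1$, the roots $\lambda_j(t)$ of $p_t=p+tR_2g$ are simple and lie in $\Delta$. Since $\deg(R_1g)\le n-2$, the residue theorem gives

$$\frac{d}{dt}\sum_jH(\lambda_j(t))=-\sum_j\frac{(R_1g)(\lambda_j(t))}{p_t'(\lambda_j(t))}=0.$$

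Thus $\sum_j\operatorname{Im}H(\lambda_j(1))=0$. If $\mathbf f(p_1)\le\beta$, every term is nonpositive, and so all $n$ roots lie on $\Gamma$. Hence $p$ is a local minimizer with the stated property. The last assertion follows by combining this with Theorem 6.1(i). $\square$

**Remark 2.** The constant $N$ comes from a compactness argument, and we have no explicit estimate for it. We also leave open whether (ii)–(iv) hold for noncircular generalized lemniscates. Theorem 6.2 disproves only (i).

## 7. Quadratic generators and two examples

Quadratic generators are singled out in [1]. When such a generator is positive definite and its level curves are not circles, the bound is the same at every level.

**Theorem 7.1.** *Let $f$ be quadratic, with a positive definite Hessian of condition number $c>1$. For every $k$ there is $N$, depending only on $c$ and $k$, such that in every degree:*

(i) *every feasible problem (1) has a global minimizer with at most $N$ distinct roots;*

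(ii) *every strict local minimizer has at most $N$ distinct roots;*

(iii) *for almost every $\ell$ and for all $b$, every local minimizer has at most $N$ distinct roots.*

**Proof.** A polynomial with $\mathbf f(p)=\min f$ has only one distinct root. Every higher level curve is similar to the ellipse $\{w+\rho/w\mid |w|=1\}$, where $\rho\in(0,1)$ depends only on $c$. The kernel $G$ is unchanged when $z$ is replaced by $az+a'$ with $a\neq0$. By Theorem 6.1, it remains to show that this ellipse is not a generalized lemniscate.

Suppose that $R\not\equiv0$ satisfies (2). Then $g(w)=\mathrm iR(w+\rho/w)(w-\rho/w)$ is real on the unit circle, so

$$\overline{g(1/\bar w)}=g(w)\qquad\text{and}\qquad g(\rho/w)=-g(w).$$

The finite set of zeros and poles of $g$ in $\mathbb C\setminus\{0\}$ is therefore invariant under $w\mapsto\rho\bar w$, and hence empty. Thus $g(w)=aw^j$ for some integer $j$. The first identity forces $j=0$, and the second then forces $a=0$, a contradiction. $\square$

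The first example shows that smoothness and a positive definite Hessian, the alternative hypothesis of [1], do not suffice for our conclusions.

**Example 1** (*A smooth generator*)**.** Choose $\theta_j\downarrow0$ so that $\pi,\theta_1,\theta_2,\dots$ are linearly independent over $\mathbb Q$. Let $h\ge0$ be a compactly supported $C^\infty$ function whose zeros on the unit circle are exactly $1$ and the points $e^{\mathrm i\theta_j}$. For small $\varepsilon>0$, the generator $f(\lambda)=|\lambda|^2+\varepsilon h(\lambda)$ has a positive definite Hessian everywhere.

Require the product of the roots to equal $e^{\mathrm i(\theta_1+\dots+\theta_n)}$, so that $k=2$. Every feasible $p$ has $\mathbf f(p)\ge1$, and equality forces all its roots to be zeros of $h$ on the unit circle. By rational independence, the unique minimizer is $\prod_{j=1}^n(\lambda-e^{\mathrm i\theta_j})$. It has value $1$ and $n$ simple active roots, for every $n$.

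The second example shows that Theorem 6.1 fails if $\mathcal M_1^n$ is replaced by the real monic polynomials, even with one constraint.

**Example 2** (*Real coefficients*)**.** Let $E$ be an ellipse with foci $\pm1$, so large that its image $\Gamma$ under $\lambda\mapsto1/\lambda$ bounds a convex region $K$. By the proof of Theorem 7.1, $\Gamma$ is not a generalized lemniscate. Let $f$ be the gauge of $K$, and let $\omega$ be the arcsine probability measure on $[-1,1]$. The potential $u(\zeta)=\int\log|\zeta-x|\,d\omega(x)$ equals a constant $u_0$ on $E$ and is larger outside $E$.

Write $q^\#(x)=x^nq(1/x)$. If $q$ is real and monic with roots $\lambda_j\in K$, then $q^\#>0$ on $[-1,1]$. Take any real monic $p$ with $n$ simple roots on $\Gamma$, and impose the single linear constraint

$$\int\frac{q^\#}{p^\#}\,d\omega=\frac{q(0)}{p(0)},$$

which $p$ satisfies. If $q$ is real and feasible with $\mathbf f(q)\le1$, then $q(0)/p(0)>0$, and Jensen's inequality gives

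$$\log\frac{q(0)}{p(0)}\ \ge\ \int\log\frac{q^\#}{p^\#}\,d\omega\ =\ \log\frac{q(0)}{p(0)}+\sum_j\big(u(1/\lambda_j)-u_0\big).$$

The last sum is nonnegative, so equality holds. Hence $q^\#/p^\#$ is constant, and $q=p$. Thus $p$ is the unique minimizer among real monic polynomials.
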